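# LOWER SEMICONTINUITY OF EFFICIENT POINT MULTIFUNCTIONS AND THE BASIC SEQUENCE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chuong, Yao and Yen proved that, in a locally compact space, semicontinuity and local closedness of the data, together with the density of the strictly efficient points, make the efficient point multifunction lower semicontinuous. Their theorem holds for every closed pointed convex cone and needs no domination or containment property. We prove that it is valid, for all such cones, in a metrizable topological vector space if and only if the space is complete and contains no basic sequence. Hence it extends to no infinite-dimensional metrizable locally convex space, but it does extend to the infinite-dimensional quasi-Banach space with which Kalton solved the basic sequence problem. In that space the density assumption can also be dropped when the unperturbed set is closed and convex.

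**Key words:** *efficient point multifunction, lower semicontinuity, domination property, strictly efficient point, basic sequence, minimal space*

**Mathematics Subject Classification:** *46A16, 46A35, 46A40, 90C29, 90C31*

## 1 Introduction

We study how the stability of Pareto optimal values depends on the space in which the values lie. Throughout, $Y$ is a real Hausdorff topological vector space. An *ordering cone* is a closed convex cone $K\subset Y$ with $K\cap(-K)=\{0\}$, and $x\le y$ means $y-x\in K$. Given a topological space $P$ and a multifunction $F:P\rightrightarrows Y$, consider the problems

$$\min\nolimits_K\{y\mid y\in F(p)\},\qquad p\in P. \tag{1.1}$$

One may think of $F(p)$ as the image of a constraint set under an objective function.

**Definition 1.1.** The set of *efficient points* of $A\subset Y$ is $E(A|K)=\{y\in A\mid A\cap(y-K)=\{y\}\}$. The *efficient point multifunction* of (1.1) is $\mathcal F(p)=E(F(p)|K)$.

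**Definition 1.2.** An infinite sequence $(e_n)$ in $Y$ is *basic* if each $z$ in its closed linear span $Z$ has a unique expansion $z=\sum_n f_n(z)e_n$, and the coefficient functionals $f_n$ are continuous on $Z$.

The lower semicontinuity of $\mathcal F$ has been studied by Naccache [18], Tanino and Sawaragi [21], Penot and Sterna-Karwat [19], Bednarczuk [1, 2], and Chuong, Yao and Yen [5], among others. For convex problems see [16, 17]. In general spaces, the criteria of [5] require a local domination or containment property of the perturbed sets. Such an assumption supplies efficient points of the perturbed problems in advance.

The exception is [5, Theorem 5.2], which refines [1, Theorem 8]. It applies to every ordering cone and assumes nothing about the efficient points of the perturbed sets. However, $Y$ must be locally compact, that is, finite-dimensional. This raises the question of which property of $Y$ is really responsible for the result.

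We answer this question for all metrizable spaces (Theorem 5.3):

> *Theorem 5.2 of* [5] *holds for every ordering cone in a metrizable space $Y$ if and only if $Y$ is complete and contains no basic sequence.*

So the existence of an infinite-dimensional metrizable extension of that theorem is equivalent to a negative solution of the basic sequence problem. Kalton [11] gave such a solution.

After the preliminaries in Sect. 2, we reduce the question in Sect. 3 to a property of small closed sets. In Sect. 4 we extend [5, Theorem 5.2] to minimal spaces having a neighborhood of zero without lines, metrizable or not. Sect. 5 contains the converse for metrizable spaces and some consequences. In Sect. 6 we show that in Kalton's space every efficient point of a closed convex set is strictly efficient, although ordering cones there need not be locally compact. We do not characterize the nonmetrizable spaces; Example 5.7 shows that, under the continuum hypothesis, they behave differently.

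## 2 Preliminaries

We write $\mathcal N(0)$ for the neighborhoods of $0$ in $Y$ and $\mathcal N_B(0)$ for the balanced ones. A *line* is a one-dimensional linear subspace. A *section* of $A$ is a set $A\cap(y-K)$. Efficient points of a section are efficient in $A$. The set $A$ has the *domination property* (DP) if $A\subset E(A|K)+K$. The cone $K$ is *normal* if the sets

$$[V]=(V+K)\cap(V-K),\qquad V\in\mathcal N_B(0),$$

form a base of $\mathcal N(0)$.

**Definition 2.1** (see [2, 5]). Let $p_0\in P$.

(i) $F$ is *lower semicontinuous* (lsc) at $p_0$ if each open set $O$ meeting $F(p_0)$ meets $F(p)$ for all $p$ near $p_0$. If only $O-K$ is required to meet $F(p)$, then $F$ is *$(-K)$-lsc* at $p_0$.

(ii) $F$ is *Hausdorff upper semicontinuous* (H-usc) at $p_0$ if, for each $V\in\mathcal N(0)$, we have $F(p)\subset F(p_0)+V$ for all $p$ near $p_0$.

(iii) $F$ is *uniformly locally closed* around $p_0$ if each $y\in\mathcal F(p_0)$ admits $V\in\mathcal N(0)$ such that $\mathrm{cl}(y+V)\cap F(p)$ is closed for all $p\ne p_0$ near $p_0$.

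(iv) A point $y\in A$ is *strictly efficient*, written $y\in E_1(A|K)$, if each $W\in\mathcal N(0)$ admits $V\in\mathcal N(0)$ such that $(A\setminus(y+W))+V$ does not meet $y-K$.

Clearly $E_1(A|K)\subset E(A|K)$. We work with the following assumptions:

(H₁) $F$ is H-usc and $(-K)$-lsc at $p_0$;

(H₂) $F$ is uniformly locally closed around $p_0$;

(H₃) $\mathcal F(p_0)\subset\mathrm{cl}\,E_1(F(p_0)|K)$.

**Definition 2.2.** An ordering cone $K$ is *stable* if, for all $P$, $F$ and $p_0$, the assumptions (H₁)–(H₃) imply that $\mathcal F$ is lsc at $p_0$.

The topology of a metrizable space $Y$ is given by an *F-norm* $\|\cdot\|$, which is subadditive and satisfies $\|ty\|\le\|y\|$ for $|t|\le1$. A complete metrizable space is an *F-space*, and a locally bounded F-space is a *quasi-Banach space*. The space $Y$ is *minimal* if it admits no strictly weaker Hausdorff vector topology. We refer to [12, 20] for background, and use three known results.

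**Theorem 2.3.** (i) (Kalton and Shapiro [13]; see also [12, Chapter 4].) *A non-minimal F-space contains a basic sequence that stays outside some neighborhood of $0$.*

(ii) (Bessaga, Pełczyński and Rolewicz [3]; see also [20].) *An F-space in which every neighborhood of $0$ contains a line has a subspace isomorphic to $\mathbb R^{\mathbb N}$.*

(iii) (Kalton [11].) *There is a quasi-Banach space $Y$ that contains no basic sequence and has a line $L$ with $Y/L$ isomorphic to $\ell^1$.*

We call the space in (iii) *Kalton's space*.

## 3 Small Domination Property and the Lower Semicontinuity

The next property concerns the cone alone.

**Definition 3.1.** An ordering cone $K$ has the *small domination property* (smDP) if there is $W\in\mathcal N(0)$ such that every nonempty closed subset of $Y$ contained in $W$ has an efficient point.

Applying the definition to sections, we see that all these sets then have (DP).

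**Theorem 3.2.** *An ordering cone is stable if and only if it has* (smDP).

*Proof.* For sufficiency we localize the sections as in the proof of [5, Theorem 5.2]. Let $W$ be as in Def. 3.1, assume (H₁)–(H₃), and let $O$ be an open set meeting $\mathcal F(p_0)$. By (H₃) there is $y\in O\cap E_1(F(p_0)|K)$. Let $V_0$ be the neighborhood given by (H₂) at $y$. Choose $W_1\in\mathcal N_B(0)$ with

$$W_1+W_1\subset W\cap V_0\cap(O-y).$$

By strict efficiency there is $V\in\mathcal N_B(0)$, $V\subset W_1$, such that

$$\big((F(p_0)\setminus(y+W_1))+V+V\big)\cap(y-K)=\emptyset. \tag{3.1}$$

For all $p\neq p_0$ near $p_0$, the set $\mathrm{cl}(y+V_0)\cap F(p)$ is closed, $F(p)\subset F(p_0)+V$, and there is a point $y_p\in F(p)\cap(y+V-K)$.

Put $S_p=F(p)\cap(y_p-K)$. Each $z\in S_p$ can be written as $z=a+v=y+v'-k$ with $a\in F(p_0)$, $v,v'\in V$ and $k\in K$. By (3.1), $a\in y+W_1$. Hence $S_p\subset y+W_1+W_1$. It follows that

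$$S_p=\mathrm{cl}(y+V_0)\cap F(p)\cap(y_p-K)$$

is a nonempty closed subset of $(y+W)\cap O$. It has an efficient point, and this point lies in $\mathcal F(p)\cap O$. So $\mathcal F$ is lsc at $p_0$.

Conversely, suppose each $W\in\mathcal N(0)$ contains a nonempty closed set $S_W$ without efficient points. Let $P=\mathcal N(0)\cup\{p_0\}$. Declare the points of $\mathcal N(0)$ isolated, and take the sets $\{p_0\}\cup\{W\mid W\subset W_0\}$, $W_0\in\mathcal N(0)$, as basic neighborhoods of $p_0$. Put $F(p_0)=\{0\}$ and $F(W)=S_W$. Then (H₁)–(H₃) hold, while $\mathcal F(p_0)=\{0\}$ and $\mathcal F(W)=\emptyset$ for all $W$. □

We shall test (smDP) on monotone sequences. This way of producing efficient points is classical [4]. In a Banach space, the hypothesis of (i) below is the full regularity of Krasnosel'skii [14]; see [7] for recent work on monotone convergence.

**Lemma 3.3.** (i) *If $Y$ is complete and there is $W\in\mathcal N(0)$ in which every decreasing sequence is Cauchy, then $K$ has* (smDP).

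(ii) *If every $W\in\mathcal N(0)$ contains a decreasing sequence with no cluster point in $Y$, then $K$ fails* (smDP).

*Proof.* (i) Let $A\subset W$ be nonempty and closed. View a nonempty chain in $A$ as a decreasing net. If this net were not Cauchy, we could select $U\in\mathcal N_B(0)$ and points $x_1\ge x_2\ge\cdots$ of the chain with $x_{2n-1}-x_{2n}\notin U$ for all $n$, contrary to the hypothesis. So the net converges to a point of $A$. As $K$ is closed, this point is a lower bound of the chain. Zorn's lemma gives an efficient point.

(ii) The range of such a sequence is closed. It has no efficient point, because the sequence is not eventually constant. □

In a metrizable space, the failure of (smDP) affects every closed set.

**Proposition 3.4.** *Let $Y$ be metrizable and let $K$ fail* (smDP). *Then every nonempty closed set $A\subset Y$ is a Hausdorff limit of closed sets without efficient points.*

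*Proof.* Given $\delta>0$, take a maximal $\delta$-separated set $D\subset A$. Take also a nonempty closed set $S\subset\{y\mid\|y\|\le\delta/3\}$ without efficient points. The sets $d+S$, $d\in D$, are at mutual distance at least $\delta/3$, so $D+S$ is closed. It has no efficient point, and its Hausdorff distance from $A$ is at most $4\delta/3$. □

## 4 Minimal Spaces and the Lower Semicontinuity

We use minimality in the following form. Let $\mathcal B\subset\mathcal N_B(0)$ be a filter base such that each $B\in\mathcal B$ contains $B'+B'$ for some $B'\in\mathcal B$. Then $\mathcal B$ is a base at $0$ of a weaker vector topology, and $\bigcap\mathcal B$ is a linear subspace. Consequently:

(M) *If $Y$ is minimal and $\bigcap\mathcal B$ contains no line, then $\mathcal B$ is a base of $\mathcal N(0)$.*

Part (i) of the next lemma is well known.

**Lemma 4.1.** *Let $Y$ be minimal. Then:*

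(i) *$Y$ is complete;*

(ii) *every ordering cone in $Y$ is normal;*

(iii) *a balanced convex set $C$ is bounded whenever $C+V_0$ contains no line for some $V_0\in\mathcal N(0)$.*

*Proof.* (i) Suppose the completion $\widehat Y$ has a point $\hat y\notin Y$. The sets $(\widehat V+\mathbb R\hat y)\cap Y$, where $\widehat V$ is a balanced neighborhood of $0$ in $\widehat Y$, have intersection $\mathbb R\hat y\cap Y=\{0\}$. By (M) they form a base of $\mathcal N(0)$. A net in $Y$ converging to $\hat y$ is eventually in each of them, so it also converges to $0$. This is impossible.

(ii) The sets $[V]$ are balanced, and $[V]+[V]\subset[V+V]$. Since $K$ is closed, their intersection is $K\cap(-K)=\{0\}$. Apply (M).

(iii) Apply (M) to the sets $\varepsilon C+V$ with $\varepsilon>0$ and $V\in\mathcal N_B(0)$. It shows that every neighborhood of $0$ contains some $\varepsilon C$. □

For a sequence $(k_n)$ in $Y$ and $I\subset\mathbb N$, let $C(I)$ be the set of finite sums $\sum_{n\in I}t_nk_n$ with $|t_n|\le1$. The next lemma is a form of Kalton's theorem on operators from $c_0$ [10]. We include a proof, based on the partition argument that Kupka [15] used for Rosenthal's lemma.

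**Lemma 4.2.** *Suppose that $C(\mathbb N)$ is bounded and that some $U\in\mathcal N(0)$ contains none of the $k_n$. Then there is an infinite set $M\subset\mathbb N$ such that the subspaces*

$$Z_m=\mathrm{cl}\,\mathrm{span}\{k_n\mid n\in M,\ n\ge m\}$$

*have intersection $\{0\}$. In particular, $Y$ is not minimal.*

*Proof.* Choose $U'\in\mathcal N_B(0)$ with $U'+U'\subset U$, a positive integer $N$ with $C(\mathbb N)\subset NU'$, and $V\in\mathcal N_B(0)$ whose $N$-fold sum lies in $U'$. We claim that some infinite set $M$ satisfies

$$k_n\notin C(M\setminus\{n\})+V\qquad\forall n\in M. \tag{4.1}$$

Suppose not. Then every infinite $I\subset\mathbb N$ has an infinite subset $I'$ such that $k_n\in C(I\setminus I')+V$ for all $n\in I'$. To see this, split $I$ into infinite sets $I_1,I_2,\dots$. If none of them could serve as $I'$, we could pick $n_i\in I_i$ with $k_{n_i}\notin C(I\setminus I_i)+V$. Then $M=\{n_1,n_2,\dots\}$ would satisfy (4.1).

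Using this observation $N$ times, we get infinite sets $\mathbb N=J_0\supset J_1\supset\dots\supset J_N$. For $n\in J_N$ we can write

$$k_n=c_j+v_j,\qquad c_j\in C(J_{j-1}\setminus J_j),\quad v_j\in V\qquad(j=1,\dots,N).$$

The sets $J_{j-1}\setminus J_j$ are disjoint, so $\sum_jc_j\in C(\mathbb N)$. Averaging gives $k_n\in N^{-1}C(\mathbb N)+U'\subset U$. This contradiction proves the claim.

For finite sums over $M$, (4.1) yields

$$\sum t_nk_n\in\varepsilon V\ \Longrightarrow\ \max|t_n|<\varepsilon\qquad(\varepsilon>0). \tag{4.2}$$

Otherwise, division by a coefficient of largest modulus would contradict (4.1).

Let $y\in\bigcap_mZ_m$ and $O\in\mathcal N(0)$. Choose $\varepsilon>0$ and $V'\in\mathcal N_B(0)$ with $\varepsilon C(\mathbb N)+V'\subset O$ and $V'+V'\subset\varepsilon V$. The set $y+V'$ contains a finite combination $x$ of the vectors $k_n$, $n\in M$. It also contains such a combination $x'$ involving only later indices. As $x-x'\in\varepsilon V$, (4.2) gives $x\in\varepsilon C(\mathbb N)$. Hence $y\in O$, and so $y=0$.

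Finally, the sets $Z_m+V''$, with $m\in\mathbb N$ and $V''\in\mathcal N_B(0)$, have intersection $\{0\}$, and none of them lies in $U$. By (M), $Y$ is not minimal. □

**Theorem 4.3.** *Let $Y$ be minimal, and suppose that some neighborhood of $0$ contains no line. Then every ordering cone in $Y$ is stable.*

*Proof.* Let $K$ be an ordering cone. Choose $V_0\in\mathcal N_B(0)$ such that $V_0+V_0$ contains no line. By Lemma 4.1(ii), there is $W\in\mathcal N_B(0)$ with $[W+W]\subset V_0$. By Lemma 4.1(i), Lemma 3.3(i) and Theorem 3.2, it suffices to show that every decreasing sequence $(x_n)$ in $W$ is Cauchy.

Suppose one is not. After passing to a subsequence, there is $U\in\mathcal N_B(0)$ with

$$k_n:=x_{2n-1}-x_{2n}\in K\setminus U\qquad\forall n.$$

If $|t_n|\le1$ for all $n$, then

$$\pm\sum_{n=1}^Nt_nk_n\le\sum_{n=1}^Nk_n\le x_1-x_{2N}\in W+W.$$

Thus $C(\mathbb N)\subset[W+W]\subset V_0$, and $C(\mathbb N)+V_0$ contains no line. By Lemma 4.1(iii), $C(\mathbb N)$ is bounded. Lemma 4.2 now contradicts the minimality of $Y$. □

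Finite-dimensional spaces satisfy both hypotheses. So Theorem 4.3 contains the result of Chuong, Yao and Yen, which in our terminology reads as follows.

**Theorem 4.4** (see [5, Theorem 5.2]). *If $Y$ is locally compact, then every ordering cone in $Y$ is stable.*

Neither hypothesis of Theorem 4.3 can be omitted.

**Example 4.5.** (a) The space $\mathbb R^{\mathbb N}$ is minimal [12]. Each neighborhood of $0$ contains the sequence $(-me_n)_{m\ge1}$ for some unit vector $e_n$. By Lemma 3.3(ii) and Theorem 3.2, the nonnegative cone is not stable.

(b) The unit ball of $\ell^2$ contains no line. Index the coordinates from $0$, and let $K=\{y\mid|y_n|\le2^ny_0\ \forall n\ge1\}$. The sequence $x_n=3\cdot2^{-n}e_0+e_n$, $n\ge1$, is bounded and decreasing, and has no cluster point. The multifunction $F(p)=\{px_n\mid n\ge1\}$, $p\in[0,1]$, satisfies (H₁)–(H₃) at $0$. Yet $\mathcal F(0)=\{0\}$ and $\mathcal F(p)=\emptyset$ for $p>0$.

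## 5 Basic Sequences and the Lower Semicontinuity

We now give two constructions of unstable cones. Cones like the one in Case 1 below are a familiar source of examples in sequence spaces; see [6, Proposition 3.3].

**Proposition 5.1.** *Suppose that $Y$ has an infinite-dimensional closed subspace $Z$ whose points are separated by countably many continuous linear functionals on $Z$. Then some ordering cone in $Y$ fails* (smDP).

*Proof.* Denote the functionals by $f_0,f_1,\dots$. We may assume that $f_0(u)=1$ for some $u\in Z$. Put $H=\ker f_0$ and

$$B_n=\{z\in H\mid|f_j(z)|\le2^{-n}\text{ for }1\le j\le n\}.$$

In each of two cases we verify the hypothesis of Lemma 3.3(ii).

*Case 1: some $U\in\mathcal N(0)$ contains none of the sets $B_n$.* Pick $z_n\in B_n\setminus U$. The numbers $c_j=\sup_n2^n|f_j(z_n)|$ are finite, and

$$K=\{tu+z\mid t\ge0,\ z\in H,\ |f_j(z)|\le c_jt\ \ \forall j\ge1\}$$

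is an ordering cone.

Given $W\in\mathcal N(0)$, take $W',W''\in\mathcal N_B(0)$ with $W'\subset U$, $W'+W'\subset W$ and $W''+W''\subset W'$. Let $w_n$ be the first of the vectors $z_n/2,z_n/4,\dots$ that lies in $W'$. Then $2w_n\notin W'$, so $w_n\notin W''$. Put $x_n=3\cdot2^{-n}u+w_n$. Since

$$|f_j(w_n-w_{n+1})|\le3\cdot2^{-n-1}c_j\qquad\forall j\ge1,$$

the sequence $(x_n)$ is decreasing. It lies in $W$ from some index on. A cluster point of $(x_n)$ would be a cluster point of $(w_n)$. It would belong to $Z$ and be annihilated by every $f_j$, so it would be $0$. This is excluded by $w_n\notin W''$.

*Case 2: every neighborhood of $0$ contains some $B_n$.* Put $j_0=0$. Given $j_{n-1}$, take $z_n\neq0$ in the common kernel of $f_0,\dots,f_{j_{n-1}}$. Let $j_n$ be the first index with $f_{j_n}(z_n)\ne0$, and scale $z_n$ so that $f_{j_n}(z_n)=1$. Then $j_n$ is strictly increasing, so the numbers $d_j=\sup_n|f_j(z_n)|$ are finite. Define recursively

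$$g_j=f_j+d_j\sum_{1\le i<j}g_i\qquad(j\ge1).$$

By induction on $j$, the value $g_j(z_n)$ is $0$ for $j<j_n$, is $1$ for $j=j_n$, and is nonnegative for $j>j_n$. The $g_j$ separate the points of $H$. Thus

$$K=\{z\in H\mid g_j(z)\ge0\ \ \forall j\ge1\}$$

is an ordering cone containing every $z_n$. Each $W\in\mathcal N(0)$ contains the line $\mathbb Rz_n$ for large $n$. So it contains the decreasing sequence $(-mz_n)_{m\ge1}$, which has no cluster point. □

**Proposition 5.2.** *If $Y$ is metrizable and not complete, then some ordering cone in $Y$ fails* (smDP).

*Proof.* Fix $\hat y\in\widehat Y\setminus Y$ and $u\in Y\setminus\{0\}$, and put $\varepsilon=\|u\|/2$. For $n\ge0$ choose $y_n\in Y$ with $\|4^{n+1}(\hat y-y_n)\|\le2^{-n-2}\varepsilon$. The vectors $z_n=4^n(y_n-y_{n-1})$, $n\ge1$, satisfy $\|z_n\|\le2^{-n}\varepsilon$. Hence

$$\Theta=\Big\{u+\sum_{n\ge1}t_nz_n\ \Big|\ |t_n|\le1\Big\}\subset\widehat Y$$

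is a continuous affine image of $[-1,1]^{\mathbb N}$, and $0\notin\Theta$. Since $\Theta$ is compact and convex, $\mathbb R_+\Theta$ is an ordering cone in $\widehat Y$. So $K=Y\cap\mathbb R_+\Theta$ is an ordering cone in $Y$.

The sequence $x_n=-\sum_{i=1}^n4^{-i}(u+z_i)$ is decreasing. It converges in $\widehat Y$ to $y_0-\hat y-u/3\notin Y$. Given $W\in\mathcal N(0)$, for large $m$ the sequence $(x_n-x_m)_{n\ge m}$ lies in $W$ and has no cluster point in $Y$. Apply Lemma 3.3(ii). □

We can now prove the main result.

**Theorem 5.3.** *For a metrizable topological vector space $Y$, the following are equivalent:*

(a) *every ordering cone in $Y$ is stable;*

(b) *every ordering cone in $Y$ has* (smDP);

(c) *$Y$ is minimal and some neighborhood of $0$ contains no line;*

(d) *$Y$ is complete and contains no basic sequence.*

*If they fail, there is an ordering cone for which every nonempty closed set is a Hausdorff limit of closed sets without efficient points.*

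*Proof.* Theorem 3.2 gives (a) ⇔ (b), and Theorem 4.3 gives (c) ⇒ (a).

Assume (b). By Proposition 5.2, $Y$ is complete. It contains no basic sequence, since otherwise Proposition 5.1 would apply to the closed span of that sequence and its coefficient functionals. Thus (d) holds.

Assume (d). By Theorem 2.3(i), $Y$ is minimal. A subspace isomorphic to $\mathbb R^{\mathbb N}$ would be closed and would have a basis. So Theorem 2.3(ii) provides a neighborhood of $0$ without lines, and (c) holds.

The last assertion is Proposition 3.4. □

**Corollary 5.4.** *All ordering cones in a metrizable locally convex space are stable if and only if the space is finite-dimensional.*

*Proof.* Sufficiency is Theorem 4.4. An infinite-dimensional space has a separable infinite-dimensional closed subspace $Z$. For each of countably many defining seminorms $q$, and each $z$ in a countable dense subset of $Z$, choose a linear functional $f$ with $|f|\le q$ and $f(z)=q(z)$. These functionals separate the points of $Z$, so Proposition 5.1 applies. □

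The next corollary shows that Theorem 4.3 is a proper extension of Theorem 4.4. It also characterizes the existence of basic sequences in terms of Pareto optimality.

**Corollary 5.5.** *A quasi-Banach space contains no basic sequence if and only if each of its nonempty closed bounded subsets has an efficient point for every ordering cone. In Kalton's space, every ordering cone is stable and every closed bounded set has* (DP).

*Proof.* In a locally bounded space, scaling shows that (smDP) is equivalent to the existence of efficient points in all nonempty closed bounded sets. Apply Theorems 5.3 and 2.3(iii). □

Our methods also decide when normality is needed in [5, Theorem 4.3]. That theorem gives the lower semicontinuity of $\mathcal F$ at $p_0$ if $K$ is normal, (H₁) holds, $F(p_0)$ is closed and has (DP), $\mathrm{cl}\,\mathcal F(p_0)$ is compact, and $F$ has the $K$-local domination property around $p_0$. The last condition holds whenever all values of $F$ have (DP).

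**Corollary 5.6.** *Let $Y$ be an F-space. Normality can be deleted from* [5, Theorem 4.3] *for all ordering cones in $Y$ if and only if $Y$ is minimal.*

*Proof.* Sufficiency follows from Lemma 4.1(ii). If $Y$ is not minimal, take a basic sequence $(e_n)_{n\ge0}$ as in Theorem 2.3(i). With $Z$ and $f_n$ as in Def. 1.2, put

$$K=\{z\in Z\mid|f_n(z)|\le2^nf_0(z)\ \forall n\ge1\}.$$

On $P=\{0,1,1/2,\dots\}$ define $F(0)=K$ and $F(1/n)=K-2^{-n}e_0-e_n$. Since $2^{-n}e_0\pm e_n\in K$, we have $K\subset F(1/n)\subset K-2^{1-n}e_0$. So (H₁) holds at $0$. All values of $F$ are closed and have (DP), and $\mathcal F(0)=\{0\}$. But the only point of $\mathcal F(1/n)$ is $-2^{-n}e_0-e_n$, and these points do not tend to $0$. □

Under the continuum hypothesis, metrizability cannot be removed from Corollary 5.4. The construction below follows the idea of the hereditarily finally dense sets of Hajnal and Juhász [8].

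**Example 5.7.** Assume the continuum hypothesis. Let $Y$ have a Hamel basis $(e_\alpha)_{\alpha<\omega_1}$, and put $Y_\beta=\mathrm{span}\{e_\alpha\mid\alpha<\beta\}$. List all linearly independent sequences in $Y$ as $s_\gamma=(s_{\gamma,n})_n$, $\gamma<\omega_1$.

For $\omega\le\beta<\omega_1$ we choose recursively a linear functional $f_\beta$ with $f_\beta(e_\alpha)=0$ for $\alpha\ge\beta$. Write $G_\beta$ for the span of the earlier functionals. Whenever $\gamma<\beta$ and $s_\gamma\subset Y_\beta$, we require that $f_\beta(s_{\gamma,1})\ne0$ and that $f_\beta+g$ take both signs on $s_\gamma$ for every $g\in G_\beta$.

To see that this is possible, identify the algebraic dual of $Y_\beta$ with the Baire space $\mathbb R^\beta$. In it, $G_\beta$ is a countable union of compact sets $Q$. If $f+g\ge0$ on $s_\gamma$ for some $g\in Q$, then

$$f(s_{\gamma,n})\ge-\max_{h\in Q}|h(s_{\gamma,n})|\qquad\forall n.$$

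These inequalities define a closed set. It is nowhere dense, because no finite set of coordinates supports all the $s_{\gamma,n}$. The same holds for the opposite sign, and the hyperplane $\{f\mid f(s_{\gamma,1})=0\}$ is nowhere dense too. So the excluded functionals form a meager set.

Give $Y$ the weak topology of the $f_\beta$. It is Hausdorff, since every nonzero vector is some $s_{\gamma,1}$. Suppose a closed convex cone $K$ contains some $s_\gamma$, and take $\beta>\gamma$ with $s_\gamma\subset Y_\beta$. Every continuous linear functional outside $G_\beta$ changes sign on $s_\gamma$. Hence those that are nonnegative on $K$ lie in $G_\beta$ and vanish at $e_\beta$. By the separation theorem, $\pm e_\beta\in K$.

Thus every ordering cone $K$ spans a finite-dimensional subspace $Z$. Choose $W\in\mathcal N(0)$ with $(W-W)\cap Z$ bounded. If $A\subset W$ is closed and $a\in A$, then $A\cap(a-K)$ is compact, so it has an efficient point. By Theorem 3.2, all ordering cones in this infinite-dimensional locally convex space are stable.

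## 6 Convexity and the Lower Semicontinuity

For closed convex sets in finite dimensions, (H₃) is automatic; see [9, 16] for domination and stability results in that setting. In $\ell^2$, by contrast, there is an ordering cone for which a weakly compact convex set has an efficient point but no strictly efficient point [6, Proposition 3.3]. In this respect too, Kalton's space behaves like a finite-dimensional space.

**Theorem 6.1.** *Let $Y$ be a quasi-Banach space without basic sequences that has a finite-dimensional subspace $L$ with $Y/L$ isomorphic to $\ell^1$. Let $K$ be any ordering cone in $Y$. Then:*

(i) *$E(A|K)=E_1(A|K)$ for every closed convex set $A$;*

(ii) *a closed convex set that has an efficient point has* (DP);

(iii) *if $F(p_0)$ is closed and convex, then* (H₁) *and* (H₂) *imply that $\mathcal F$ is lsc at $p_0$.*

*Proof.* By the Aoki–Rolewicz theorem [12], the topology is given by a homogeneous quasi-norm with $\|x+y\|^r\le\|x\|^r+\|y\|^r$ for some $r\in(0,1]$. Let $\pi:Y\to\ell^1$ be the quotient map.

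A bounded sequence $(y_n)$ has a convergent subsequence whenever $(\pi y_n)$ converges. Indeed, since $\pi$ is open, there is a convergent sequence $(y_n')$ with $\pi y_n'=\pi y_n$. The sequence $(y_n-y_n')$ is then bounded in $L$.

(i) After a translation, suppose that $0\in E(A|K)\setminus E_1(A|K)$. There are $\varepsilon>0$, $a_n\in A$ and $k_n\in K$ with $\|a_n\|\ge\varepsilon$ and $a_n+k_n\to0$. Multiplying both vectors by $\varepsilon/\|a_n\|$, we obtain

$$a_n\in A,\qquad k_n\in K,\qquad\|a_n\|=\varepsilon,\qquad a_n+k_n\to0. \tag{6.1}$$

For any sequences satisfying (6.1), a cluster point of $(a_n)$ would be a nonzero point of $A\cap(-K)$. So $(a_n)$ has no convergent subsequence, and neither has $(\pi a_n)$.

By Rosenthal's $\ell^1$ theorem and the Schur property, we may pass to a subsequence for which $(\pi a_n)$ is equivalent to the unit vector basis of $\ell^1$. Then there is $c>0$ with

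$$\Big\|\sum t_na_n\Big\|\ge c\sum|t_n| \tag{6.2}$$

for all finite sums. We may also assume that $\sum_n\|a_n+k_n\|^r<\infty$.

Suppose that $\mathrm{conv}\{a_n\mid n\ge m\}$ is bounded for some $m$. Treating positive and negative coefficients separately, we find $c'$ with $\|\sum_{n\ge m}t_na_n\|\le c'\sum|t_n|$. Together with (6.2), this makes $(a_n)_{n\ge m}$ a basic sequence, which is impossible.

Hence for each $m$ there is a convex combination $b_m=\sum_{n\ge m}\lambda_{m,n}a_n$ with $\|b_m\|\ge m\varepsilon$. Put $\theta_m=\varepsilon/\|b_m\|\le1/m$ and

$$a_m'=\theta_mb_m\in A,\qquad k_m'=\theta_m\sum_{n\ge m}\lambda_{m,n}k_n\in K.$$

Then $\|a_m'\|=\varepsilon$ and $\|a_m'+k_m'\|^r\le\sum_{n\ge m}\|a_n+k_n\|^r\to0$. So the new sequences satisfy (6.1), and $(\pi a_m')$ has no convergent subsequence. On the other hand, $(\pi b_m)$ is bounded because $\ell^1$ is locally convex. Therefore $\pi a_m'\to0$, a contradiction.

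(ii) We may assume that $0\in E(A|K)$. Let $x\in A$ and $S=A\cap(x-K)$. For $0<t\le1$ we have $tS\subset A\cap(tx-K)$. By (i), $0$ is strictly efficient, so the last set lies in the unit ball when $t$ is small. Thus $S$ is closed and bounded. By Corollary 5.5 it has an efficient point, whence $x\in E(A|K)+K$.

(iii) By (i), (H₃) holds. By Theorem 5.3, $K$ is stable. □

Our last example shows that Corollary 5.5 and Theorem 6.1 cover cones that are not locally compact.

**Example 6.2.** The space of [11] is the completion of $\mathbb R\times c_{00}$ under the quasi-norm

$$\|(t,u)\|=|t-\Phi(u)|+\|u\|_1,$$

where $c_{00}$ is the space of finitely supported sequences. Here $L=\mathbb R\times\{0\}$, the map $\pi$ extends $(t,u)\mapsto u$, and $\Phi$ is the indicator (entropy) function of a certain Banach sequence lattice $X$. The function $\Phi$ is homogeneous, and

$$\Phi(u)=\max\Big\{\sum_{u_i>0}u_i\log x_i\ \Big|\ x\ge0,\ \|x\|_X\le1\Big\}\qquad\text{for }u\ge0.$$

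In particular, $\Phi$ is convex on the nonnegative vectors. So

$$K=\mathrm{cl}\{(t,u)\mid u\ge0,\ t\ge\Phi(u)\}$$

is a closed convex cone, and its linear span is dense.

The cone is pointed. If $\pm y\in K$, then $\pm\pi y\ge0$, so $y=(s,0)$. Choose $(t_n,u_n)\to(s,0)$ with $t_n\ge\Phi(u_n)$. Then $t_n-\Phi(u_n)\to s$, which gives $s\ge0$. The same argument for $-y$ gives $s=0$.

The vectors $(\Phi(e_n),e_n)\in K$ have quasi-norm $1$ and no convergent subsequence. So $K$ is not locally compact, and closed bounded sections need not be compact. The compactness argument of [5, Theorem 5.2] does not apply to this cone, whereas Corollary 5.5 and Theorem 6.1 do.

The counterexample in the proof of Theorem 3.2 has the convex value $F(p_0)=\{0\}$. Therefore, by Theorem 5.3, assertion (iii) of Theorem 6.1 fails for some ordering cone in every F-space that contains a basic sequence. We do not know whether it holds in every F-space that contains none.
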